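# An exact threshold for the uniform convergence of GMRES on ill-posed problems with prescribed eigenvalues and singular values

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study GMRES for equations $Af=g$ with $\|f\|\le1$, where $A$ ranges over the compact operators of infinite rank with prescribed eigenvalues $\lambda_j$ and singular values $\sigma_j$. We prove that the worst-case residual tends exactly to
$$\beta=\inf_{k\ge0}\frac{\sigma_1\cdots\sigma_{k+1}}{|\lambda_1\cdots\lambda_k|}.$$
If $\beta>0$ and the eigenvalues are nonzero and distinct, we construct an injective operator with these data such that, for a generic solution, the Krylov subspaces are dense, the iterates are unbounded, and the residuals miss a rate chosen arbitrarily in advance. For $\sigma_j=j^{-\alpha}$ and $|\lambda_j|=(j+\theta)^{-\alpha}$, with unrestricted arguments, the worst-case residual has exact order $m^{-\alpha(1-\theta)}$ if $0<\theta<1$, and there is no rate if $\theta\ge1$.

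**Keywords.** Linear ill-posed problem, Compact operator, GMRES, Weyl's inequalities, Arbitrarily slow convergence.

## 1 Introduction

Let $A$ be a compact operator on a Hilbert space $\mathcal H$, and suppose that GMRES is applied to the solvable equation
$$Af=g. \tag{1}$$
Novati [14] relates the behavior of the method to the singular values $\sigma_j$ of $A$. In the numbering of the preprint version, Theorem 9 of [14] states that the iterates converge to $f$ when $A$ is Hilbert-Schmidt. Theorem 15 states that the residual norms belong to $\ell_p$ whenever the singular values do. The arguments use the density of the Krylov subspaces, and some such hypothesis is needed: Caruso, Michelangeli and Novati [3] observed that for a compact weighted shift the solution may lie outside their closure.

The discussion following Theorem 15 suggests that the eigenvalues should also play a part. There the FOM residual is written as a quotient. Its numerator is bounded by a product of singular values, and its denominator is a Hessenberg determinant, which is expected to reflect the eigenvalues $\lambda_j$ of $A$. We therefore ask how much of the analysis of [14] can hold when both sequences are known. The answer is governed by
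$$\beta_k=\frac{\sigma_1\cdots\sigma_{k+1}}{|\lambda_1\cdots\lambda_k|},\qquad \beta=\inf_{k\ge0}\beta_k . \tag{2}$$

We show that the largest residual, over all operators of infinite rank with the given data and all $\|f\|\le1$, decreases exactly to $\beta$. Thus the data guarantee a uniform rate if and only if $\beta=0$.

Our main construction shows that injectivity and density do not remove this obstruction. For every admissible choice of data with $\beta>0$ and nonzero distinct eigenvalues, it gives an injective operator for which the Krylov subspaces are dense, the convergence of the residuals is arbitrarily slow along a subsequence, and the iterates are unbounded. The two statements of [14] recalled above therefore fail even under the density hypothesis, however fast the singular values decay. They fail already for $\sigma_j=j^{-2}$ and $\lambda_j=(j+1)^{-2}$. On the other hand, the $\ell_p$ statement is true when $\beta_k=O(\sigma_{k+1})$.

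For matrices it is known that eigenvalues alone [5] or singular values alone [6] say essentially nothing about the GMRES residuals. A related result for the Arnoldi estimates of the norm is given in [8]. Bounds by products of singular values were obtained by Moret [12] and Blechta [1], but they require a bounded inverse. The idea of estimating a resolvent as a meromorphic function through the sums $\sum_j\log^+(\sigma_j/t)$, and of applying this to Krylov methods, comes from Nevanlinna [13] and Hyvönen and Nevanlinna [10]. Our examples rest on Horn's converse [9] to Weyl's inequalities [15]. To our knowledge, the limit formula and the examples with both sequences prescribed are new.

Section 2 fixes the notation. Section 3 contains the upper bound, and Section 4 the matching examples. In Section 5 we determine the exact rate for a family of algebraically decaying data.

## 2 The framework

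The space $\mathcal H$ is complex, separable and infinite dimensional, and the scalar product is linear in its first argument. For $g=Af$ let $\mathcal K_m=\operatorname{span}\{g,Ag,\dots,A^{m-1}g\}$. The GMRES iterate $f_m$ minimizes $\|Ax-g\|$ over $x\in\mathcal K_m$, and it is unique if $A$ is injective. We write
$$r_m(A,f)=\|Af_m-g\|=\operatorname{dist}\big(Af,\operatorname{span}\{A^2f,\dots,A^{m+1}f\}\big),\qquad R_m(A)=\sup_{\|f\|\le1}r_m(A,f).$$
Both quantities are non increasing in $m$.

The nonzero eigenvalues are listed by non increasing modulus, with algebraic multiplicity, and are followed by zeros if there are finitely many. We set $\mu_j=|\lambda_j|$.

Nonnegative sequences that are finite or tend to zero are arranged in non increasing order, finite ones being completed by zeros. We write $a\prec s$ if $a_1\cdots a_k\le s_1\cdots s_k$ for all $k$. The sequence obtained by adjoining a number $c$ to $a$ is denoted by $(c)\cup a$. The product of its $k$ largest terms is
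$$\max\{a_1\cdots a_k,\ c\,a_1\cdots a_{k-1}\}. \tag{3}$$
In particular, adjoining the same number to both sides preserves $\prec$.

We use the continuity of the singular values and of the nonzero eigenvalues of compact operators under norm convergence, and the following classical facts.

**Theorem 1** ([15], [9], [4, Ch. II]) *(Weyl) For a matrix or a compact operator, $\mu\prec\sigma$, and $\sum\mu_j^p\le\sum\sigma_j^p$ for every $p>0$.*

*(Horn) Let $\tau_1,\dots,\tau_n>0$ and $z_1,\dots,z_n\in\mathbb C$ satisfy $|z|\prec\tau$ and $\prod|z_j|=\prod\tau_j$. Then some upper triangular matrix has singular values $\tau_j$ and diagonal $z_1,\dots,z_n$, in this order.*

**Definition 2** *A pair $(\lambda,\sigma)$ is admissible if $\sigma$ is positive, non increasing and tends to zero, $\mu$ is non increasing, and $\mu\prec\sigma$. We denote by $\mathcal A(\lambda,\sigma)$ the set of compact operators on $\mathcal H$ with eigenvalues $\lambda$ and singular values $\sigma$, and put*
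$$\mathcal R_m(\lambda,\sigma)=\sup_{A\in\mathcal A(\lambda,\sigma)}R_m(A).$$

Let $d_0=1$ and $d_k=\prod_{j\le k}\sigma_j/\mu_j\in[1,\infty]$, so that $\beta_k=\sigma_{k+1}d_k$. By (2) and (3),
$$(\beta)\cup\mu\prec\sigma. \tag{4}$$
For $t>0$ define
$$\Pi_s(t)=\prod_j\max\{1,s_j/t\}=\max_{k\ge0}\frac{s_1\cdots s_k}{t^k},\qquad D(t)=\frac{\Pi_\sigma(t)}{\Pi_\mu(t)}.$$
The relation $a\prec s$ implies $\Pi_a\le\Pi_s$. The function $D$ is continuous and, with $\sigma_0=\infty$,
$$1\le D(t)\le d_k\qquad\text{for }\sigma_{k+1}\le t\le\sigma_k. \tag{5}$$

## 3 Convergence analysis

Let $M_\rho(u)$ be the mean value of $u$ on the circle $|w|=\rho$. We begin with a determinant estimate of the kind used in [13]. For unitary matrices it is a form of the inequality in [2, Th. 1].

**Lemma 3** *Let $A$ be compact, $\|f\|=\|y\|=1$, and $G(w)=\langle(I-wA)^{-1}f,y\rangle$. For every $t>0$,*
$$M_{1/t}(\log|G|)\le\log D(t),\qquad M_{1/t}(\log^+|G|)\le\log(2D(t)). \tag{6}$$

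**Proof.** We may assume $G\not\equiv0$. By Jensen's formula both sides of the first inequality are continuous in $t$. After scaling, it is therefore enough to treat $t=1$ when no $\mu_j$ equals $1$.

Suppose first that $A$ is a matrix. Let the columns of $V$ and $W$ be orthonormal bases of $f^\perp$ and $y^\perp$. Cramer's rule, applied to $[f\ V]^*(I-wA)[y\ W]$, gives
$$|G(w)|=\frac{|\det(V^*W-wV^*AW)|}{|\det(I-wA)|}.$$
The generalized Schur decomposition makes $V^*W$ and $V^*AW$ simultaneously triangular by unitary factors on the left and on the right. Call the diagonals $a_j$ and $b_j$. Then $|a_j|\le1$, and $|b|\prec\sigma$ by Theorem 1. Since $M_1(\log|a_j-wb_j|)=\log\max\{|a_j|,|b_j|\}$, we obtain
$$M_1(\log|G|)\le\log\Pi_{|b|}(1)-\log\Pi_\mu(1)\le\log D(1).$$

In general, approximate $A$ in norm by its compressions to finite dimensional subspaces containing $f$ and $y$. The corresponding values of $D(1)$ converge. The corresponding functions converge to $G$ uniformly on an annulus around the unit circle, so by Hurwitz's theorem their logarithmic means converge too. This proves the first inequality.

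For $|c|=1$, apply it to $A\oplus0$ on $\mathcal H\oplus\mathbb C$, with the vectors $(f\oplus c)/\sqrt2$ and $(y\oplus1)/\sqrt2$. This gives $M_{1/t}(\log|G+c|)\le\log(2D(t))$. Averaging over $c$ yields the second inequality. ■

**Theorem 4** *Let $A\in\mathcal A(\lambda,\sigma)$, $t>0$ and $0<\varepsilon\le1$. Let $n$ be the number of indices with $\mu_j>t$. If*
$$2^m\ge(24/\varepsilon)^{n+2}D(t)^3, \tag{7}$$
*then*
$$R_m(A)\le(1+\varepsilon)\max\{sD(s):\ 2t\le s\le2(1+\varepsilon)t\}. \tag{8}$$

**Proof.** By scaling we take $t=1$. Let $\|f\|=1$ and $r=r_m(A,f)$. Since $D\ge1$, we may assume $r>2(1+\varepsilon)^2$.

The unit vector $y=(g-Af_m)/r$ satisfies $\langle Af,y\rangle=r$ and $\langle A^kf,y\rangle=0$ for $2\le k\le m+1$. The function of Lemma 3 is therefore
$$G(w)=c_0+rw+\Delta(w),\qquad |c_0|\le1,$$
where $\Delta$ is meromorphic and vanishes at the origin to order at least $m+2$. Counted with multiplicity, its poles in the open unit disc are among the points $a_j=1/\lambda_j$, $j\le n$.

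On an interval of length $\ell$, a monic polynomial of degree $n$ has maximum modulus at least $(\ell/4)^n$. Hence there is $\rho$ with
$$\frac1{2(1+\varepsilon)}\le\rho\le\frac12,\qquad \prod_{j\le n}\big|\rho-|a_j|\big|\ge(\varepsilon/16)^n .$$
On the unit circle $|\Delta|\le2r\max\{1,|G|\}$, and for $|w|\le1/2$ the Poisson kernel is at most $3$. For $|w|=\rho$, the Poisson-Jensen formula, (6) and (7) give
$$|\Delta(w)|\le2r\,(2D(1))^3\rho^{m+2}\prod_{j\le n}\frac{|1-\bar a_jw|}{|w-a_j|}\le8D(1)^3\,2^{-m}(24/\varepsilon)^n\,r\rho\le\frac{\varepsilon^2}4\,r\rho .$$
Since $r\rho>1+\varepsilon$, on the same circle we have $|c_0+rw|\ge r\rho-1\ge\varepsilon r\rho/2$. Thus
$$|G(w)|\ge(1-\varepsilon/2)\,|c_0+rw|\ge\frac{|c_0+rw|}{1+\varepsilon}.$$
Taking logarithmic means and using (6) again, we find $r\rho\le(1+\varepsilon)D(1/\rho)$. This gives (8), with $s=1/\rho$. ■

**Corollary 5** *Let $(\lambda,\sigma)$ be admissible. Then $\lim_m\mathcal R_m(\lambda,\sigma)\le\beta$. If moreover $d=\sup_kd_k<\infty$, then*
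$$\mathcal R_m(\lambda,\sigma)\le8d\,\mu_{k+1}\qquad\text{for }m\ge5(k+2)+3\log_2d,$$
*and in this case $\sigma\in\ell_p$ implies $\{\mathcal R_m(\lambda,\sigma)\}_{m\ge1}\in\ell_p$.*

**Proof.** Take $2t=\sigma_{k+1}$ in Theorem 4, and let first $m\to\infty$ and then $\varepsilon\to0$. By (5) the limit is at most $\sigma_{k+1}D(\sigma_{k+1})\le\beta_k$. For the second part take $t=\mu_{k+1}$ and $\varepsilon=1$, so that $n\le k$ and $D\le d$. Finally, $\mu\in\ell_p$ by Theorem 1. ■

## 4 Stagnation and slow convergence

We call $S:E\to F$ *regular* if it is a compact injective operator with dense range between infinite dimensional Hilbert spaces. If $X\subset E$ is finite dimensional, the *remainder* of $S$ after $X$ is its compression $E\ominus X\to F\ominus SX$. The next lemma is the basic step of the generalized triangular decomposition [11].

**Lemma 6** *Let $S$ be regular with singular values $s$, and let $(a)\cup\nu\prec s$ with $a>0$. There is a unit vector $x$ with $\|Sx\|=a$ such that the remainder after $\operatorname{span}\{x\}$ is regular, and its singular values $s'$ satisfy $\nu\prec s'$. Moreover, for all large $j$,*
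$$a\,s_1'\cdots s_j'=s_1\cdots s_{j+1}. \tag{9}$$

**Proof.** Choose $l$ with $s_l\ge a>s_{l+1}$. The span of the $l$-th and $(l+1)$-th right singular vectors contains a unit vector $x$ with $\|Sx\|=a$. In orthonormal bases beginning with $x$ and $Sx/a$, this two dimensional part of $S$ is triangular. Its second diagonal entry has modulus $s_ls_{l+1}/a\in[s_{l+1},s_l]$.

The remainder is thus regular, and $s'$ is obtained by replacing $s_l,s_{l+1}$ with this number. For $j<l$ the partial products are unchanged. For $j\ge l$ we have (9), whose right side is at least $a\nu_1\cdots\nu_j$. ■

**Theorem 7** *For every admissible pair, $\mathcal A(\lambda,\sigma)$ is not empty and*
$$\lim_{m\to\infty}\mathcal R_m(\lambda,\sigma)=\beta .$$

**Proof.** Write $\mathcal H=\mathcal H_0\oplus\mathcal H_1$ with both summands infinite dimensional, and let $\Sigma=\operatorname{diag}(\sigma_j)$ on $\mathcal H_0$. By (4) we can apply Lemma 6 successively to $\beta,\mu_1,\mu_2,\dots$, omitting any zeros. We obtain orthonormal systems $\{x_j\}$ and $\{y_j\}$ with
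$$\Sigma x_0=\beta y_0,\qquad \Sigma x_j-\mu_jy_j\in\operatorname{span}\{y_l:l<j\}\quad(j\ge1),$$
where $x_0$ and $y_0$ are absent if $\beta=0$.

Let $U:\mathcal H_0\to\mathcal H$ be an isometry with $Uy_j=(\lambda_j/\mu_j)x_j$ for $j\ge1$, which maps the orthogonal complement of these $y_j$ into $\mathcal H_1$. Set $A=U\Sigma$ on $\mathcal H_0$ and $A=0$ on $\mathcal H_1$. Then $A$ has singular values $\sigma$.

The subspace $\mathcal H_1\oplus\operatorname{span}\{x_l:l\le j\}$ is invariant, and the nonzero eigenvalues of $A$ on it are $\lambda_1,\dots,\lambda_j$. The closed union of these subspaces contains the range of $A$. By continuity of the eigenvalues, $A\in\mathcal A(\lambda,\sigma)$.

If $\beta>0$, then $g=Ax_0$ has norm $\beta$ and $Ag=0$, so $r_m(A,x_0)=\beta$ for all $m$. Corollary 5 completes the proof. ■

### 4.1 The case of dense Krylov subspaces

The operator just constructed has a kernel, and the Arnoldi algorithm breaks down at once. To remove these defects, we imitate its nilpotent part by a block of order two carrying two very small eigenvalues, and we repeat this infinitely many times.

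**Lemma 8** *Let $(\lambda,\sigma)$ be admissible, with all $\lambda_j\ne0$ and $\beta>0$. Let $S$ be regular, with singular values $\sigma_j$ and right singular vectors $\varphi_j$. There are arbitrarily large $k$ with the following property. For all large $K$ and all $L>K$ there are a subspace $X$ of dimension $k+2$, containing $\varphi_1,\dots,\varphi_k$, and a unitary $U:SX\to X$ such that:*

*(a) in some orthonormal basis, $US|_X$ is upper triangular with diagonal $\lambda_1,\dots,\lambda_k,\lambda_K,\lambda_L$, and its $(k+1,k+2)$ entry has modulus at least $\beta-\mu_K$;*

*(b) the remainder after $X$ is regular, and its singular values $\sigma'$, with the unused eigenvalues $\lambda'$, form an admissible pair whose constant $\beta'$ is positive.*

**Proof.** Since $d_l\ge\beta/\sigma_{l+1}\to\infty$, there are arbitrarily large $k$ with $d_l\ge d_k$ for all $l\ge k$. Fix one and put $a=\beta/d_k\le\sigma_{k+1}$. For $l\ge k$,
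$$\frac{\mu_{k+1}\cdots\mu_l}{\sigma_{k+1}\cdots\sigma_l}=\frac{d_k}{d_l}\le1,\qquad \frac{a\,\mu_{k+1}\cdots\mu_l}{\sigma_{k+1}\cdots\sigma_{l+1}}=\frac\beta{\beta_l}\le1 .$$
By (3), this means $(a)\cup(\mu_j)_{j>k}\prec(\sigma_j)_{j>k}$. Let $L>K>k$ with $\mu_K\le\beta$, and put $c=\mu_K\mu_L/\beta\le\mu_L$. Then
$$(a,c)\cup\mu'\prec(\sigma_j)_{j>k}.$$

Split off $\varphi_1,\dots,\varphi_k$ and apply Lemma 6 twice, with $a$ and then with $c$. Let $X$ be spanned by $\varphi_1,\dots,\varphi_k$ and the two new vectors. The remainder is regular and $\mu'\prec\sigma'$. The map $S|_X:X\to SX$ has a triangular matrix with diagonal $\sigma_1,\dots,\sigma_k,a,c$, and
$$\sigma_1\cdots\sigma_k\,a\,c=\mu_1\cdots\mu_k\,\mu_K\,\mu_L .$$
Together with (9), this shows that $\beta'_j=\beta_{j+k+2}$ for all large $j$. Hence $\beta'>0$, which proves (b).

Next, $(\beta,\mu_1,\dots,\mu_k)\prec(\sigma_1,\dots,\sigma_k,a)$. Indeed, the first $k$ inequalities follow from (4), and the last is an equality. Let $\tau$ be the singular values of $S|_X$. Adjoining $c$ and using Weyl's inequalities, we get $(\mu_1,\dots,\mu_k,\beta,c)\prec\tau$, with equal total products. By Horn's theorem there is an upper triangular $T$ with singular values $\tau$ and diagonal $\lambda_1,\dots,\lambda_k,\beta,c$.

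The trailing $2\times2$ block $T_0$ of $T$ has determinant $\mu_K\mu_L$ and norm at least $\beta\ge\mu_K$. By Horn's theorem again, there are unitary $Q,Z$ such that
$$QT_0Z=\begin{pmatrix}\lambda_K&b\\0&\lambda_L\end{pmatrix},\qquad |b|\ge\|T_0\|-\mu_K\ge\beta-\mu_K .$$
The triangular matrix $(I\oplus Q)T(I\oplus Z)$ has singular values $\tau$, so it represents $S|_X$ in suitable orthonormal bases of $X$ and $SX$. Let $U$ map the second basis onto the first. This gives (a). ■

The next lemma describes the effect of such a block on GMRES.

**Lemma 9** *Let $C_n\to C$ be upper triangular matrices of order $N+2$. Suppose that their first $N$ diagonal entries $z_1,\dots,z_N$ are fixed, distinct and nonzero, and that their trailing blocks are*
$$T_n=\begin{pmatrix}\xi_n&b_n\\0&\zeta_n\end{pmatrix},\qquad \xi_n\zeta_n\ne0,\quad \xi_n\to0,\quad \zeta_n/\xi_n\to0,\quad b_n\to b\ne0 .$$
*Then the cyclic vectors of $C$ are dense. If $v$ is one of them, with last component $v_*$, then $v$ is cyclic for $C_n$ when $n$ is large, and*
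$$\liminf_{n\to\infty}r_N(C_n,v)\ge|bv_*|,\qquad \lim_{n\to\infty}\|f^{(n)}_{N+1}\|=\infty,$$
*where $f^{(n)}_{N+1}$ is the GMRES iterate for the equation $C_nx=C_nv$.*

**Proof.** Put $\chi(z)=\prod_{j\le N}(1-z/z_j)$. Since $b\ne0$, the minimal polynomial of $C$ is a scalar multiple of $z^2\chi(z)$. Hence the cyclic vectors are dense. For such a vector, $v_*\ne0$ and $v,Cv,\dots,C^{N+1}v$ are independent. The independence persists for $C_n$ with $n$ large, and $r_N(C_n,v)\to r_N(C,v)$.

Component $N+1$ of $Cv$ is $bv_*$, while that of $C^jv$ is zero for $j\ge2$. Thus
$$r_m(C,v)\ge|bv_*|>0\qquad\text{for every }m, \tag{10}$$
which gives the first estimate.

The matrices $\chi(C_n)$ are bounded and annihilate the first $N$ coordinate vectors. Moreover,
$$T_n(I-T_n/\xi_n)=\begin{pmatrix}0&-b_n\zeta_n/\xi_n\\0&\zeta_n(1-\zeta_n/\xi_n)\end{pmatrix}\to0 .$$
Therefore $r_{N+1}(C_n,v)\le\|\chi(C_n)(I-C_n/\xi_n)C_nv\|\to0$.

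Suppose that $f^{(n)}_{N+1}=\sum_{j=1}^{N+1}c_{j,n}C_n^jv$ were bounded along a subsequence. By the independence of $Cv,\dots,C^{N+1}v$, the coefficients would be bounded too. Passing to a limit would give $r_{N+1}(C,v)=0$, contrary to (10). ■

**Theorem 10** *Let $(\lambda,\sigma)$ be admissible, with the $\lambda_j$ nonzero and distinct, and let $\beta>0$. Let $\{\varepsilon_m\}$ be any positive sequence tending to zero. There is an injective $A\in\mathcal A(\lambda,\sigma)$, with dense range and a complete system of eigenvectors, such that for every $f$ in a dense $G_\delta$ subset of $\mathcal H$,*
$$\overline{\bigcup\nolimits_m\mathcal K_m}=\mathcal H,\qquad \limsup_{m\to\infty}\frac{\|Af_m-g\|}{\varepsilon_m}=\infty,\qquad \limsup_{m\to\infty}\|f_m\|=\infty . \tag{11}$$
*Given $M\ge1$ and $0<\delta<1/2$, we can also require $R_M(A)>\beta(1-\delta)/(1+\delta)$.*

**Proof.** Let $\Sigma=\operatorname{diag}(\sigma_j)$ on $\mathcal H$. Let $\{u_i\}$ run through a countable dense set, taking each value infinitely often. We construct mutually orthogonal finite dimensional subspaces $X_i$, mutually orthogonal subspaces $Y_i$, and unitaries $U_i:Y_i\to X_i$. Write $\mathcal X_i=X_1\oplus\dots\oplus X_i$, with $\mathcal X_0=\{0\}$, and let $Q_i$ be the orthogonal projection onto $\mathcal X_i$. After stage $i$ the following will hold:

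- $\Sigma\mathcal X_i=Y_1\oplus\dots\oplus Y_i$.
- In a fixed orthonormal basis, $(U_1\oplus\dots\oplus U_i)\Sigma|_{\mathcal X_i}$ is upper triangular. Its diagonal consists of the eigenvalues used so far.
- The remainder $S_{i+1}$ of $\Sigma$ after $\mathcal X_i$, with the unused eigenvalues, satisfies the hypotheses of Lemma 8 with a constant $\beta^{(i+1)}>0$.

We start from $S_1=\Sigma$ and $\beta^{(1)}=\beta$.

At stage $i$, choose $m_i\ge\max\{i,M\}$ with $\varepsilon_{m_i}<\beta^{(i)}/(2i^2)$. The right singular vectors of $S_i$ form a basis of $\mathcal X_{i-1}^\perp$. We can therefore take $k\ge m_i$ in Lemma 8 so large that every subspace $X$ it provides satisfies
$$\operatorname{dist}(u_l,\mathcal X_{i-1}\oplus X)<1/i,\qquad l\le i. \tag{12}$$
Put $N_i=\dim\mathcal X_{i-1}+k$.

In the list of unused eigenvalues, choose indices $L_n>K_n\to\infty$ such that the ratio of the $L_n$-th to the $K_n$-th tends to zero. For each large $n$, Lemma 8 gives a candidate for $X_i$, $Y_i=S_iX_i$ and $U_i$. Extend the basis of $\mathcal X_{i-1}$ by the basis in part (a), and let $C_n$ be the resulting matrix of $(U_1\oplus\dots\oplus U_i)\Sigma|_{\mathcal X_i}$. Since $\|C_n\|\le\sigma_1$, a subsequence converges to a matrix $C$. Lemma 9 applies, with $N=N_i$ and $|b|\ge\beta^{(i)}$.

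Take the coordinate vector of $Q_{i-1}u_i$, which does not depend on $n$, and add $1/i$ times the last unit vector. Choose a cyclic vector $v$ of $C$ at distance less than $\delta/i$ from this sum. Now fix $n$ large and adopt the corresponding candidate. By Lemma 9, the vector $v_i\in\mathcal X_i$ with coordinates $v$ is cyclic in $\mathcal X_i$, and
$$\|v_i-Q_{i-1}u_i\|<\frac{1+\delta}i,\qquad r_{m_i}>\frac{(1-\delta)\beta^{(i)}}i>i\,\varepsilon_{m_i},\qquad \|f_{N_i+1}\|>i, \tag{13}$$
where the residual and the iterate refer to the solution $v_i$. Here we used $m_i\le N_i$. This completes stage $i$.

By (12) the union of the $\mathcal X_i$ is dense, and hence so is the union of the $\Sigma\mathcal X_i$. Thus $U=\bigoplus_iU_i$ is unitary. The operator $A=U\Sigma$ is injective, has dense range, and has singular values $\sigma$.

Every eigenvalue is used, because each stage uses the first of those that remain. Since $\mathcal X_i$ is invariant and $AQ_i\to A$ in norm, we have $A\in\mathcal A(\lambda,\sigma)$. Each $A|_{\mathcal X_i}$ has distinct eigenvalues, so the eigenvectors are complete. The bound on $R_M(A)$ follows from (13) with $i=1$.

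Since $A|_{\mathcal X_i}$ is invertible, $Av_i,\dots,A^{N_i+2}v_i$ form a basis of $\mathcal X_i$. Consequently $r_{m_i}(A,f)$, $f_{N_i+1}$ and the projection onto $\mathcal K_{N_i+2}$ depend continuously on $f$ near $v_i$. By (12) and (13), $v_i$ has an open neighborhood $O_i$ on which
$$r_{m_i}(A,f)>i\,\varepsilon_{m_i},\qquad \|f_{N_i+1}\|>i,\qquad \operatorname{dist}(u_l,\mathcal K_{N_i+2})<1/i\quad(l\le i).$$
The first inequality in (13) shows that every tail of $\{v_i\}$ is dense. By Baire's theorem, $\bigcap_j\bigcup_{i\ge j}O_i$ is a dense $G_\delta$ set, and each of its elements satisfies (11). ■

**Corollary 11** *For every positive non increasing sequence $\sigma$ tending to zero, there are an injective operator $A$ with singular values $\sigma$ and a vector $f$ such that the Krylov subspaces are dense, the GMRES iterates are unbounded, and the residual norms belong to no $\ell_p$ with $p<\infty$.*

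**Proof.** Take a strictly decreasing sequence with $0<\lambda_j\le\sigma_{j+1}$, so that $\beta=\sigma_1$. Apply Theorem 10 with $\varepsilon_m=1/\log(m+1)$, and recall that a non increasing $\ell_p$ sequence is $O(m^{-1/p})$. ■

**Remark 12** Let $P_m$ be the orthogonal projection onto $\mathcal K_m$. Since $r_m(A,f)\le\|A(I-P_m)f\|$, the residuals in Theorem 10 do tend to zero. The same inequality shows that $\|A-AP_m\|$, the error of the rank $m$ approximation built from the Arnoldi singular triplets, is not $O(\varepsilon_m)$.

The estimates of [14] for the Arnoldi coefficients $h_{j+1,j}$ are not affected. If $w_j$ are the Arnoldi vectors, these coefficients are the eigenvalues of the triangular matrices $[\langle Aw_j,w_{i+1}\rangle]$. Theorem 1 then gives $\sum h_{j+1,j}^p\le\sum\sigma_j^p$ for every $p>0$. The steps that fail are the bound $r_m\le Ch_{m+1,m}$ and the passage from convergence of the residuals to convergence of the iterates.

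## 5 Algebraically decaying singular values

When $\beta=0$ there is a rate, but it can be much slower than the decay of the singular values. To bound it from below we need to choose the arguments of the eigenvalues.

**Lemma 13** *Let $\mu_1,\dots,\mu_N>0$ and $m<N$. There are $\lambda_j$ with $|\lambda_j|=\mu_j$ such that $\sum_j|p(\lambda_j)|^2\ge N-m$ for every polynomial $p$ of degree at most $m$ with $p(0)=1$.*

**Proof.** Take the arguments independent and uniformly distributed. For $i=0,1$, let $\Gamma_i$ be the Gram determinant of the vectors $(\lambda_j^l)_{j\le N}$, $i\le l\le m$. Almost surely $\Gamma_1>0$, and the minimum of the sum is $\Gamma_0/\Gamma_1$. The Cauchy-Binet formula and the orthogonality of distinct monomials give
$$\mathbb E\,\Gamma_i=\sum_{j_i,\dots,j_m\ \text{distinct}}\ \prod_{l=i}^m\mu_{j_l}^{2l}.$$
Hence $\mathbb E\,\Gamma_0=(N-m)\,\mathbb E\,\Gamma_1$, and $\Gamma_0\ge(N-m)\Gamma_1$ with positive probability. ■

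**Theorem 14** *Let $\sigma_j=j^{-\alpha}$ and $\mu_j=(j+\theta)^{-\alpha}$, with $\alpha,\theta>0$.*

*If $\theta\ge1$, then $\beta=1$, and Theorem 10 applies for every choice of the arguments of the $\lambda_j$.*

*If $\theta<1$, there are $c,C>0$, depending only on $\alpha$ and $\theta$, with the following properties. For every choice of the arguments,*
$$\mathcal R_m(\lambda,\sigma)\le Cm^{-\alpha(1-\theta)},\qquad m\ge1.$$
*For a suitable choice, there are an injective $A\in\mathcal A(\lambda,\sigma)$ and a unit vector $f$ such that*
$$r_m(A,f)\ge c\,m^{-\alpha(1-\theta)},\qquad m\ge1 .$$

**Proof.** If $\theta\ge1$, then $\mu_j\le\sigma_{j+1}$, so $\beta_k\ge\beta_0=1$.

Let $\theta<1$. We have $d_k\asymp k^{\alpha\theta}$, so (5) gives $D(s)=O(s^{-\theta})$ as $s\to0$. Take $\varepsilon=1$ and $t=(m/6)^{-\alpha}$ in Theorem 4. Then $n\le m/6$, so (7) holds for large $m$, and (8) gives the upper bound.

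For the lower bound we use Löwner's formula for a rank one modification (see [7]). For $j\le n$ put
$$\omega_j^{(n)}=(\sigma_j^2-\mu_j^2)\prod_{l\le n,\ l\ne j}\frac{\sigma_l^2-\mu_j^2}{\mu_l^2-\mu_j^2}.$$
Since $\sigma_{l+1}<\mu_l<\sigma_l$, these numbers are positive and decrease to limits $\omega_j$ as $n\to\infty$. By partial fractions,
$$\prod_{l\le n}\frac{\sigma_l^2-z}{\mu_l^2-z}=1+\sum_{j\le n}\frac{\omega_j^{(n)}}{\mu_j^2-z}. \tag{14}$$
Let $g_n$ have components $(\omega_j^{(n)})^{1/2}$. By (14), the matrix $\operatorname{diag}(\mu_1^2,\dots,\mu_n^2)+g_ng_n^*$ has eigenvalues $\sigma_1^2,\dots,\sigma_n^2$.

For $k<n$, put $z=-\sigma_{k+1}^2$ in (14). The first $k$ factors have product at most $d_k^2$. By interlacing and telescoping, the others have product at most $2$. Hence
$$\sum_{k<j\le n}\omega_j^{(n)}\le4\beta_k^2,$$
uniformly in $n$. Since $\beta_k\to0$, the vectors $g_n$ converge in norm to $g=\sum_{j\ge1}\omega_j^{1/2}e_j$, where $e_0,e_1,\dots$ is an orthonormal basis of $\mathcal H$. Define
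$$Ae_0=g,\qquad Ae_j=\lambda_je_j\quad(j\ge1).$$
Then $AA^*=\operatorname{diag}(0,\mu_1^2,\mu_2^2,\dots)+gg^*$, so $A\in\mathcal A(\lambda,\sigma)$ for any choice of the arguments.

To estimate $\omega_j$, put $y=j+\theta$ and $\phi(x)=\log|x^{-2\alpha}-y^{-2\alpha}|$. Up to an additive constant, $\phi$ is a fixed function of $x/y$. Its behavior at $0$, $1$ and $\infty$ gives
$$|\phi''(x)|\le C_\alpha\big(x^{-2}+(x-y)^{-2}\big).$$
For $l\ne j$, the interval $[l,l+1]$ has distance at least $\min\{\theta,1-\theta\}$ from $y$. Linear interpolation on these intervals therefore gives, uniformly in $j$,
$$\sum_{l\ne j}\big(\phi(l)-\phi(l+\theta)\big)=\theta\big(\phi(1)-\phi(j)+\phi(j+1)-\phi(\infty)\big)+O(1)=2\alpha\theta\log y+O(1).$$
The left side is the logarithm of the infinite product in $\omega_j$. Since $\sigma_j^2-\mu_j^2\asymp j^{-2\alpha-1}$, we obtain
$$\omega_j\asymp j^{-2\alpha(1-\theta)-1}. \tag{15}$$
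In particular $\sum\omega_j/\mu_j^2=\infty$, so $A$ is injective.

Finally, for each $i\ge1$ choose the arguments in the block $2^i\le j<2^{i+1}$ by Lemma 13, with degree $2^{i-1}$. Given $m$, use the first block with $2^{i-1}\ge m$. Its indices are smaller than $8m$, so by (15)
$$r_m(A,e_0)^2=\min_{\deg p\le m,\ p(0)=1}\ \sum_j\omega_j|p(\lambda_j)|^2\ge m\min_{j<8m}\omega_j\ge c^2m^{-2\alpha(1-\theta)}.\qquad■$$

Unlike those of Theorem 10, the Krylov subspaces in this example are not dense, since they are orthogonal to $e_0$.

**Remark 15** For severely ill-posed problems the transition is abrupt. Let $\sigma_j=q^j$ and $\mu_j=q^{j+\theta}$, with $0<q<1$ and $\theta\ge0$. By (5), $D(s)\le s^{-\theta}$ for $s\le1$, and the number $n$ in Theorem 4 is $O(\log(1/t))$. Thus $\mathcal R_m(\lambda,\sigma)$ decays geometrically if $\theta<1$. If $\theta\ge1$, then $\beta=q$ and Theorem 10 applies.

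## 6 Conclusion

The decay of the singular values alone gives no convergence rate for GMRES and does not make the iterates converge, even for injective operators with dense Krylov subspaces. Once the eigenvalues are also prescribed, the limit of the worst-case residual is exactly the number $\beta$ in (2). The $\ell_p$ estimate of [14] holds when the ratios $d_k$ in Weyl's inequalities are bounded. In the algebraic family of Section 5, the worst-case rate loses exactly the factor $d_m$ for $0<\theta<1$. A shift of one index between eigenvalues and singular values is enough to remove every rate.
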